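# Smooth Returns from Noiseless Rewards: Decay of the Characteristic Value Function in Stable Nonlinear Environments

Claude

*Autonomous unpublished manuscript*

## Abstract

Frequency-domain distributional reinforcement learning relies on the decay of the Characteristic Value Function (CVF), the Fourier transform of the return distribution. Existing guarantees obtain this decay from noise in the rewards. This paper shows that nonlinearity alone produces it. We consider environments of any dimension with finitely many actions, deterministic real-analytic rewards, and deterministic real-analytic dynamics that are contracting and locally invertible. The policy is Lipschitz and gives every action positive probability. We prove that either the environment is additive, meaning that actions far apart in time do not interact in the reward, or, for every discount factor $\gamma$ close enough to one, the return from every state has a density with at least $c/(1-\gamma)$ continuous derivatives. This order is optimal. At any fixed discount factor, the CVF decays polynomially unless reward shaping reduces the reward on the attractor to a function of the last few actions. For a non-additive environment and a fixed $\gamma$ close to one, it follows that band-limited Characteristic Value Iteration with per-iteration error $\delta$ recovers the return density with uniform error $O(\delta^{1-O(1-\gamma)})$.

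## 1 Introduction

Distributional reinforcement learning (RL) estimates the whole law of the return [Bellemare et al., 2023]. Farahmand [2019] proposed doing so in the frequency domain. The object to be learned is then the Characteristic Value Function (CVF) $\tilde V^\pi(\omega;x)$, and the algorithm is Characteristic Value Iteration (CVI). An implementation keeps only a bounded band of frequencies, so the merit of this representation depends on how fast the CVF decays. In the return domain, this is the question of whether the return has a smooth density.

The answers in the RL literature assume smoothness at the outset. Farahmand [2019] bounds the error of band-limiting when the characteristic function of the immediate reward decays. Zhang et al. [2025] prove total variation guarantees when the rewards have regular densities. Wu et al. [2023] fit return densities by maximum likelihood. Cai et al. [2026] derive better approximation rates from a differentiable return density, which they obtain from conditions on the reward distributions.

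These conditions exclude simulated control problems with discrete actions. There the reward is a function of the state and action, its characteristic function has modulus one, and every finite-horizon return is purely atomic. The simplest example is discouraging. If the rewards are fair coin tosses, the return is a Bernoulli convolution, whose regularity depends on the arithmetic of $\gamma$ [Erdős, 1939].

This paper shows that the coin-tossing example belongs to an exceptional class. Let $H=1/(1-\gamma)$. For every contracting, locally invertible, analytic environment that is not *additive* (Definition 1), and every Lipschitz policy with full support, we prove

$$
\sup_x|\tilde V^\pi(\omega;x)|\le\Big(\frac{CH^q}{|\omega|}\Big)^{cH}\qquad\text{for all $\gamma$ close to one}
$$

(Theorem 8). No discount factor near one is excluded, and the reward need not be generic. Linear-quadratic problems with stable invertible dynamics and discrete actions are covered whenever the actions affect the state cost. The exponent cannot grow faster than linearly in $H$.

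The closest earlier results concern solenoidal attractors. In our language, these treat the dynamics $x\mapsto(x+a)/\ell$ with a uniform policy and a periodic reward. For generic rewards, Tsujii [2001] proves absolute continuity, and Avila et al. [2006] prove Sobolev regularity, of the joint law of state and return. Bocker and Bortolotti [2018] extend the generic absolute continuity result to linear maps of tori. Shen [2018] verifies Tsujii's transversality condition near $\gamma=1$ for the rewards associated with Weierstrass-type functions. The generic results reach smaller discount factors than ours. Our theorem applies to every non-additive reward and every initial state, and it allows nonlinear dynamics, fractal attractors and state-dependent policies.

The proof views the Bellman operator of the CVF as a twisted transfer operator and uses the majorant method of Dolgopyat [1998]. That method has been developed for Cantor sets on the line [Naud, 2005], overlapping one-dimensional systems [Algom et al., 2023, Baker and Sahlsten, 2023], separated conformal systems [Baker et al., 2024], and contact flows [Stoyanov, 2025]. The idea of iterating a high-frequency contraction as the frequency decreases is used for Weierstrass functions in arXiv:2612.32541.

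Our dynamics need not be conformal, images of different actions may overlap, and the reward may be blind to some directions of the state. We handle this by measuring distance through the interaction of past and future actions. A Noetherian argument shows that the dynamics cannot collapse this distance, uniformly as $\gamma\to1$ (Section 3). A counting argument in the spirit of Erdős [1940] and Kahane [1971] then shows that almost all trajectories meet cancellation at a positive rate (Section 4). The main theorems are in Section 5. Section 6 turns them into a guarantee for approximate CVI in the supremum norm of densities.

## 2 Deterministic environments

The state space $\mathcal X\subset\mathbb R^d$ is compact and convex, and the action set $\mathcal A$ is finite. Taking action $a$ at state $x$ gives the reward $r_a(x)$ and leads to $f_a(x)\in\mathcal X$. We assume the following throughout.

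**(A1)** Each $f_a$ and $r_a$ is real-analytic on a neighbourhood of $\mathcal X$, and $\det Df_a\ne0$ on $\mathcal X$.

**(A2)** For some norm $|\cdot|$ on $\mathbb R^d$, we have $\|Df_a(x)\|<1$ for all $a$ and all $x\in\mathcal X$.

**(A3)** There are $p>0$ and $B\ge1$ such that $\pi(a|x)\ge p$ and $|\log\pi(a|x)-\log\pi(a|y)|\le B|x-y|$.

Independent finite-valued noise in the dynamics or rewards can be absorbed into the action. We write $R_{\max}=\max_{a,x}|r_a(x)|$ and $j=\sqrt{-1}$, and $\mathcal P^\pi$ denotes the transition operator of the policy.

For $0<\gamma<1$, the return is $G^\pi(x)=\sum_{t\ge0}\gamma^tr_{A_t}(X_t)$ with $X_0=x$. The CVF $\tilde V^\pi(\omega;x)=\mathbb E[e^{j\omega G^\pi(x)}]$ is a fixed point of

$$
(\tilde T^\pi\tilde V)(\omega;x)=\sum_a\pi(a|x)\,e^{j\omega r_a(x)}\,\tilde V(\gamma\omega;f_ax).
$$

This is the operator of Farahmand [2019], written so that the reward and the next state may depend on the same action.

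For a word $w=w_0\cdots w_{n-1}$ of actions, let $f_w=f_{w_{n-1}}\circ\cdots\circ f_{w_0}$. Let $\pi(w|x)$ be the probability of playing $w$ from $x$, and let $R_w(x)$ be the *last* reward received when doing so. The prefix of length $t$ of a finite or infinite word $v$ is denoted by $v|t$.

The attractor is $K=\bigcap_n\bigcup_{|w|=n}f_w(\mathcal X)$. It is compact and satisfies $K=\bigcup_af_a(K)$. We call $K_w=f_w(K)$ a *cell* of depth $|w|$. Two states in a common cell of depth $m$ can be reached by histories that share their last $m$ actions.

**Definition 1.** The environment is *additive* if there is an $m$ such that

$$
R_v(x)-R_v(y)=R_{v'}(x)-R_{v'}(y)
$$

whenever $|v|=|v'|\ge1$ and $x,y$ lie in a common cell of depth $m$.

In an additive environment, the effect of the remote past on a reward does not depend on the recent actions. This property involves neither the policy nor the discount factor. We also need a related notion for a single $\gamma$, based on potential shaping [Ng et al., 1999].

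**Definition 2.** The environment has *finite memory at* $\gamma\in(0,1]$ if there are an $m$ and a continuous $\Phi:K\to\mathbb R$ such that each function $r_a+\gamma\Phi\circ f_a-\Phi$ is constant on every cell of depth $m$.

If this holds with $\gamma<1$ and the policy does not depend on the state, then for $x\in K$ the variable $G^\pi(x)-\Phi(x)$ is the return of a finite Markov reward process.

## 3 Interaction between past and future

Extend the norm to $\mathbb C^d$ by $|z|=\max_\phi|\mathrm{Re}(e^{j\phi}z)|$. This does not change the operator norms of real matrices. Let $\Omega\subset\mathbb C^d$ be the set of points within a small distance of $\mathcal X$. We may assume that $f_a$ and $r_a$ are holomorphic near $\overline\Omega$, and that $\|Df_a\|\le\lambda$ on $\Omega$ for some $\lambda\in(0,1)$. The set $\Omega$ is convex, so $f_a(\Omega)\subset\Omega$.

For infinite action sequences $v,v'$, define

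$$
\Delta_v(x,y)=\sum_{t\ge0}\gamma^t\big[R_{v|t+1}(x)-R_{v|t+1}(y)\big],\qquad I_{v,v'}=\Delta_v-\Delta_{v'}.
$$

These are holomorphic functions of $(x,y,\gamma)$ on $U=\Omega\times\Omega\times\{|\gamma|<\lambda^{-1/2}\}$. They satisfy $|I_{v,v'}(x,y)|\le C|x-y|$ on $U$, uniformly in $v,v'$. Moreover,

$$
I_{v,v'}(x,z)=I_{v,v'}(x,y)+I_{v,v'}(y,z),\qquad I_{wv,wv'}(x,y)=\gamma^{|w|}I_{v,v'}(f_wx,f_wy). \tag{1}
$$

Hence

$$
\varrho_\gamma(x,y)=\sup_{v,v'}|I_{v,v'}(x,y)|
$$

is a pseudo-metric. It measures how much the advantage of one action sequence over another changes between two states.

Fix an action $o$ and a point $x_o\in K$. Put $\Phi(x)=\Delta_{o^\infty}(x,x_o)$ and $\bar r_a=r_a+\gamma\Phi\circ f_a-\Phi$. Let $\bar S_w(x)=\sum_{t<|w|}\gamma^t\bar r_{w_t}(f_{w|t}x)$ be the shaped return of $w$. Telescoping gives

$$
\bar S_w(x)-\bar S_w(y)=I_{wo^\infty,o^\infty}(x,y). \tag{2}
$$

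In particular, $|\bar r_a(x)-\bar r_a(y)|\le\varrho_\gamma(x,y)$.

We use two standard facts about the ring of holomorphic germs at a point of $\mathbb C^N$ [Gunning and Rossi, 1965]. Every ideal $J$ is finitely generated. Also, $J=\bigcap_k(J+\mathfrak m^k)$, where $\mathfrak m$ is the maximal ideal (Krull's theorem). The next lemma is a form of Cartan's division theorem with bounds, and we include its short proof.

**Lemma 1.** *Let $F_1,\dots,F_M$ be holomorphic on $U$, and let $J$ be the ideal generated by their germs at a point $\xi\in U$. There are a neighbourhood $U'$ of $\xi$ and a constant $C$ such that every bounded holomorphic $F$ on $U$ with germ in $J$ satisfies*

$$
|F|\le C\,\big(\sup\nolimits_U|F|\big)\max_i|F_i|\qquad\text{on }U'.
$$

*Proof.* Membership in $J+\mathfrak m^k$ is a linear condition on finitely many Taylor coefficients. By Krull's theorem, the functions $F$ in question therefore form a Banach space under the supremum norm. For each $n$, consider those satisfying $|F|\le n\max_i|F_i|$ on the ball of radius $1/n$ about $\xi$. These sets are closed, convex and symmetric, and they cover the space. By Baire's theorem, one of them contains a ball about zero. ∎

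Fix a reference discount $\gamma_0\in(0,1]$. Until the end of Section 4, constants depend only on the environment, $p$, $B$ and $\gamma_0$. The values of $C$ and $c$ may change from line to line.

**Lemma 2.** *There are an interval $\Gamma\subset[\gamma_0/2,1]$ that is a neighbourhood of $\gamma_0$ in $(0,1]$, constants $C_0\ge1$, $\mu\in(0,1]$ and $\rho>0$, an integer $M\ge1$, and maps $\Theta_\gamma:K\to[-C_0,C_0]^M$ with the following properties. For all $\gamma\in\Gamma$ and $x,y\in K$:*

*(a) $\|\Theta_\gamma(x)-\Theta_\gamma(y)\|_\infty\le\varrho_\gamma(x,y)\le C_0\|\Theta_\gamma(x)-\Theta_\gamma(y)\|_\infty$.*

*(b) $\varrho_\gamma(f_wx,f_wy)\le C_0\lambda^{|w|}\varrho_\gamma(x,y)$ for every word $w$.*

*(c) $\varrho_\gamma(f_ax,f_ay)\ge\mu\,\varrho_\gamma(x,y)$ for every action $a$, if $|x-y|\le\rho$.*

*Proof.* At a point of $K\times K\times\{\gamma_0\}$, consider the ideal generated by all the germs $I_{v,v'}$. Finitely many of them, say $I_{v_i,v_i'}$, already generate it. By (1) and $\gamma_0\ne0$, the ideal contains each function $I_{v,v'}(f_wx,f_wy)$. This function is bounded by $C\lambda^{|w|}$ on $U$. Lemma 1 therefore gives, near the point and for all $w$ including the empty word,

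$$
\varrho_\gamma(f_wx,f_wy)\le C\lambda^{|w|}\max_i|I_{v_i,v_i'}(x,y)|. \tag{3}
$$

Cover $K\times K\times\{\gamma_0\}$ by finitely many such neighbourhoods and merge their lists of generators. Setting $\Theta_\gamma(x)=(I_{v_i,v_i'}(x,x_o))_i$ proves (a) and (b).

For (c), let $J_z$ denote the ideal at the diagonal point $(z,z,\gamma_0)$, where $z\in K$. Put

$$
e_k(z)=\dim\,(J_z+\mathfrak m^k)/\mathfrak m^k .
$$

This space is spanned by the Taylor polynomials of degree less than $k$ of products of a monomial and some $I_{v,v'}$. In coordinates centred at the point, each of these polynomials depends continuously on $z$. Thus $e_k$ is lower semicontinuous on $K$.

By (A1), the map $(x,y,\gamma)\mapsto(f_ax,f_ay,\gamma)$ is locally biholomorphic. Composition with it is an isomorphism $f_a^*$ of local rings, and (1) gives $f_a^*J_{f_az}\subset J_z$. Hence $e_k(f_az)\le e_k(z)$.

Given $z,z'\in K$, choose words $w^{(n)}$ of length $n$ with $z'\in K_{w^{(n)}}$. Then $f_{w^{(n)}}z\to z'$, so

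$$
e_k(z')\le\liminf_ne_k(f_{w^{(n)}}z)\le e_k(z).
$$

It follows that $e_k$ is constant on $K$. Therefore $f_a^*J_{f_az}+\mathfrak m^k=J_z+\mathfrak m^k$ for every $k$, and Krull's theorem gives $f_a^*J_{f_az}=J_z$.

Each generator of $J_z$ is thus a finite combination, with holomorphic coefficients, of functions $I_{v,v'}(f_ax,f_ay)$. Together with (3) for the empty word, this gives $\varrho_\gamma(x,y)\le C\varrho_\gamma(f_ax,f_ay)$ near $(z,z,\gamma_0)$. Compactness of the diagonal proves (c), after shrinking $\Gamma$. ∎

Part (c) says that the dynamics lose information about the past at no more than a bounded exponential rate. Its constant is uniform on $\Gamma$, even if $\varrho_\gamma$ degenerates as $\gamma\to\gamma_0$.

Fix $m$ with $\lambda^m\operatorname{diam}\mathcal X\le\rho$. Applying (c) along a word gives the following statement for each $\gamma\in\Gamma$:

$$
\text{if $\varrho_\gamma$ vanishes on one cell, then it vanishes on every cell of depth $m$.} \tag{4}
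$$

**Lemma 3.** *Suppose that either (i) $\gamma_0=1$ and the environment is not additive, or (ii) the environment does not have finite memory at $\gamma_0$. After shrinking $\Gamma$, there are $\kappa\in(0,1]$ and integers $\ell\ge1$ and $q\ge0$ with the following property. For every $w\in\mathcal A^m$ there are $u,u'\in\mathcal A^\ell$ such that*

$$
\varrho_\gamma(x,y)\ge\kappa|\gamma-\gamma_0|^q\qquad(x\in K_{uw},\ y\in K_{u'w},\ \gamma\in\Gamma).
$$

*In case (ii) we can take $q=0$, with the convention $0^0=1$.*

*Proof.* Fix $w$. Consider the holomorphic functions $\gamma\mapsto I_{v,v'}(x,y)$, for all $v,v'$ and all $x,y\in K_w$.

In case (i), they are not all identically zero. Otherwise, by (4), the same would hold on every cell of depth $m$. Comparing the coefficients of $\gamma^t$ would then show that the environment is additive.

In case (ii), they do not all vanish at $\gamma_0$. Otherwise (4) and (2) would make each $\bar r_a$ constant on every cell of depth $m$.

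Let $q_w$ be their least order of vanishing at $\gamma_0$, and put $\hat I_{v,v'}=(\gamma-\gamma_0)^{-q_w}I_{v,v'}$. The maximum principle on a fixed disc about $\gamma_0$ gives $|\hat I_{v,v'}(x,y)|\le C|x-y|$, for $x,y\in K_w$ and $\gamma$ near $\gamma_0$. By the choice of $q_w$, there are $v,v'$ and $x_*,y_*\in K_w$ such that $|\hat I_{v,v'}(x_*,y_*)|\ge2\kappa_w>0$ for all $\gamma$ near $\gamma_0$.

Choose $u,u'\in\mathcal A^\ell$ with $x_*\in K_{uw}$ and $y_*\in K_{u'w}$. For $x\in K_{uw}$ and $y\in K_{u'w}$, the first identity in (1) gives

$$
|\hat I_{v,v'}(x,y)|\ge2\kappa_w-C\lambda^\ell\ge\kappa_w
$$

once $\ell$ is large. There are finitely many $w$, so we may take a common $\ell$, $q=\max_wq_w$ and $\kappa=\min\{1,\min_w\kappa_w\}$. ∎

## 4 Bellman operator damps high frequencies

Assume the hypothesis of Lemma 3. Fix $\gamma\in\Gamma$ with $\gamma<1$, a frequency $\omega>0$ and an integer $n\ge0$. Write $\omega_t=\gamma^t\omega$ and $\varrho=\varrho_\gamma$. For $x\in K$, let

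$$
g_t(x)=e^{-j\omega_t\Phi(x)}\,\tilde V^\pi(\omega_t;x).
$$

This is the CVF of the shaped reward. For every $L\ge1$, it satisfies

$$
g_t(x)=\sum_{|w|=L}\pi(w|x)\,e^{j\omega_t\bar S_w(x)}\,g_{t+L}(f_wx). \tag{5}
$$

We use two distances on $K$:

$$
d_t(x,y)=\omega_t\varrho(x,y),\qquad D_t(x,y)=|x-y|+\omega_t\sup_w\lambda^{-|w|}\varrho(f_wx,f_wy).
$$

The supremum includes the empty word. By this definition and Lemma 2(b),

$$
d_t+|x-y|\le D_t\le C_0d_t+|x-y|,\qquad D_{t+1}(f_ax,f_ay)\le\lambda D_t(x,y). \tag{6}
$$

### 4.1 A majorant for the CVF

Let $\Lambda=(B+1)/(1-\lambda)$, so that $B+\lambda\Lambda=\Lambda-1$. Let $0<\eta\le1/\Lambda$ be a parameter, to be chosen in Lemma 5. Set $h_n=1$, and define for $t=n-1,\dots,0$

$$
\bar h_t=(\mathcal P^\pi h_{t+1}^2)^{1/2},\qquad F_t=\{x\in K:|g_t(x)|\ge e^{-\eta}\bar h_t(x)\},
$$

$$
h_t(x)=\bar h_t(x)\exp\big(-\min\{\eta,d_t(x,F_t)\}\big).
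$$

The distance to an empty set is infinite. Put $E_t=\{x\in K:d_t(x,F_t)<\eta\}$. This is the set of states near which the Bellman update at time $t$ produces almost no cancellation.

**Lemma 4.** *For $0\le t\le n$ and $x,y\in K$, with $D=D_t(x,y)$, we have*

$$
|g_t|\le h_t,\qquad h_t(x)\le e^{\Lambda D}h_t(y),\qquad|g_t(x)-g_t(y)|\le(e^{\Lambda D}-1)h_t(y). \tag{7}
$$

*Consequently, for $x\in K$,*

$$
|\tilde V^\pi(\omega;x)|^2\le\mathbb E_x\exp\big(-2\eta\,\#\{t<n:X_t\notin E_t\}\big). \tag{8}
$$

*Proof.* By (A3) and (2), the ratio of the values of $\pi(w|\cdot)e^{j\omega_t\bar S_w}$ at $x$ and at $y$ is $e^z$, where

$$
|z|\le\frac{B}{1-\lambda}|x-y|+d_t(x,y)\le\Lambda D.
$$

The function $g_n$ is the limit, as $L\to\infty$, of $\sum_{|w|=L}\pi(w|\cdot)e^{j\omega_n\bar S_w}$. This proves (7) at $t=n$.

Suppose that (7) holds at $t+1$. Then $|g_t|\le\mathcal P^\pi h_{t+1}\le\bar h_t$. On $F_t$ we have $h_t=\bar h_t$, and off $F_t$ we have $|g_t|<e^{-\eta}\bar h_t\le h_t$. This gives the first inequality.

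By (A3) and (6), $\bar h_t(x)\le e^{(B/2+\lambda\Lambda)D}\bar h_t(y)\le e^{(\Lambda-1)D}\bar h_t(y)$. The logarithm of $h_t/\bar h_t$ is $1$-Lipschitz for $d_t$. This gives the second inequality.

For a word $a$ of length one, the ratio above is $e^z$ with $|z|\le BD$. Therefore

$$
\begin{aligned}
|e^zg_{t+1}(f_ax)-g_{t+1}(f_ay)|&\le\big[e^{BD}(e^{\lambda\Lambda D}-1)+e^{BD}-1\big]h_{t+1}(f_ay)\\
&=(e^{(\Lambda-1)D}-1)\,h_{t+1}(f_ay).
\end{aligned}
$$

Averaging with respect to $\pi(a|y)$ and using convexity of the exponential, we get

$$
|g_t(x)-g_t(y)|\le(e^{(\Lambda-1)D}-1)\bar h_t(y)\le(1-1/\Lambda)\,e^\eta\,(e^{\Lambda D}-1)h_t(y).
$$

Since $(1-1/\Lambda)e^\eta\le1$, the third inequality follows.

Finally, $h_t^2\le\mathcal P^\pi h_{t+1}^2$ everywhere, and $h_t^2=e^{-2\eta}\mathcal P^\pi h_{t+1}^2$ off $E_t$. Iterating gives (8). ∎

The next lemma shows that two points of $E_t$ are either very close or at least a unit apart.

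**Lemma 5.** *For every $\epsilon>0$ there are $L\ge1$ and $\eta\in(0,1/\Lambda]$, independent of $\gamma$, $\omega$ and $n$, such that for $t\le n-L$ and $x,y\in E_t$,*

$$
d_t(x,y)\le1\quad\Longrightarrow\quad d_t(x,y)\le\epsilon. \tag{9}
$$

*Proof.* Put $\zeta^2=p^{-L}(e^{2\eta L}-1)$. We will take $L$ large and then $\eta$ small, so that $\lambda^L$ and $\zeta\le1/2$ are both small. The constants in $O(\cdot)$ below do not depend on $L$ or $\eta$.

Let $x\in F_t$. Since $h_s^2\ge e^{-2\eta}\mathcal P^\pi h_{s+1}^2$ for every $s<n$, we have

$$
|g_t(x)|^2\ge e^{-2\eta L}\big((\mathcal P^\pi)^Lh_{t+L}^2\big)(x)>0.
$$

For $|w|=L$, let $Z_w(x)=e^{j\omega_t\bar S_w(x)}g_{t+L}(f_wx)$. By (5), the $\pi(w|x)$-average of $Z_w(x)$ is $g_t(x)$. Hence

$$
\sum_w\pi(w|x)\Big[|Z_w(x)-g_t(x)|^2+\big(h_{t+L}(f_wx)^2-|Z_w(x)|^2\big)\Big]\le(e^{2\eta L}-1)|g_t(x)|^2.
$$

Both terms in the square bracket are nonnegative, and $\pi(w|x)\ge p^L$. It follows that, for every $w$,

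$$
|Z_w(x)-g_t(x)|\le\zeta|g_t(x)|,\qquad h_{t+L}(f_wx)\le\sqrt2\,|g_{t+L}(f_wx)|. \tag{10}
$$

Now let $x,y\in F_t$ satisfy $d_t(x,y)\le2$. By (6), $D_{t+L}(f_wx,f_wy)=O(\lambda^L)$. The last inequalities in (7) and (10) then give

$$
g_{t+L}(f_wx)/g_{t+L}(f_wy)=1+O(\lambda^L).
$$

We compute $Z_w(x)/Z_w(y)$ in two ways, using (2) and (10), and obtain

$$
\exp\big(j\omega_tI_{wo^\infty,o^\infty}(x,y)\big)=\frac{g_t(x)}{g_t(y)}\big(1+O(\zeta+\lambda^L)\big).
$$

The left side equals one for $w=o^L$. So it equals $1+O(\zeta+\lambda^L)$ for every $w$. Its phase has absolute value at most $d_t(x,y)\le2$, and $|e^{js}-1|\ge|s|/2$ for $|s|\le2$. Thus

$$
\omega_t|I_{wo^\infty,o^\infty}(x,y)|=O(\zeta+\lambda^L).
$$

If an infinite sequence $v$ begins with $w$, then (1) gives

$$
\omega_t|I_{v,wo^\infty}(x,y)|\le d_{t+L}(f_wx,f_wy)=O(\lambda^L).
$$

Adding these bounds shows that $\omega_t|I_{v,o^\infty}(x,y)|=O(\zeta+\lambda^L)$ for all $v$. Hence $d_t(x,y)=O(\zeta+\lambda^L)$.

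Two points of $E_t$ at distance at most one lie within $\eta\le1/2$ of two points of $F_t$ at distance at most two. Their distance is therefore $O(\zeta+\lambda^L)+2\eta$, which can be made smaller than $\epsilon$. ∎

### 4.2 Trajectories that avoid cancellation are rare

Fix $\epsilon=\mu\gamma_0/2$, so that $\epsilon\le\mu\gamma$, and take $L$ and $\eta$ from Lemma 5. Define the threshold frequency

$$
\omega_\gamma=2\kappa^{-1}|\gamma-\gamma_0|^{-q}\ge2.
$$

**Lemma 6.** *If $\omega_n\ge\omega_\gamma$, then the right side of (8) is at most $C\omega_n^Me^{-cn}$ for every $x\in K$.*

*Proof.* Put $N=n-L$. We may assume that $N\ge m$, since smaller $n$ are covered by enlarging $C$. A *path* is a word $a_0\cdots a_{N-1}$, together with the states $x_0=x,x_1,\dots,x_N$ that it produces.

*Step 1: records.* Tile $\mathbb R^M$ by half-open cubes of side $\epsilon/C_0$. Colour them periodically with a constant number $Q$ of colours, so that distinct cubes of the same colour are more than one apart in $\|\cdot\|_\infty$. At time $t$, assign to a state $y$ the cube that contains $\omega_t\Theta_\gamma(y)$. By Lemma 2(a), states in the same cube satisfy $d_t\le\epsilon$, and states of the same colour satisfy (9).

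The *record* of a path consists of three items:

- the set $\mathcal T=\{t<N:x_t\notin E_t\}$;
- the colour of $x_t$ for each $t\in\mathcal T$;
- the cube of $x_N$.

If two paths have the same record, then $d_N(x_N,x_N')\le\epsilon$, and the pair $x_t,x_t'$ satisfies (9) at every time $t<N$.

*Step 2: each record excludes a block.* Suppose that two paths with the same record have the same actions at times $s,\dots,N-1$, where $\ell\le s\le N-m$. Then $|x_t-x_t'|\le\rho$ for $t\ge s+m$. For $s+m\le t<N$, Lemma 2(c) gives

$$
d_t(x_t,x_t')\le(\gamma\mu)^{-1}d_{t+1}(x_{t+1},x_{t+1}').
$$

If the distance at time $t+1$ is at most $\epsilon$, then the distance at time $t$ is at most one, and (9) improves this to $\epsilon$. Backward induction gives $d_{s+m}(x_{s+m},x_{s+m}')\le\epsilon$.

Let $w=a_s\cdots a_{s+m-1}$, and take $u,u'$ from Lemma 3. If the two paths played $u$ and $u'$ respectively at times $s-\ell,\dots,s-1$, we would have

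$$
d_{s+m}(x_{s+m},x_{s+m}')\ge\omega_n\kappa|\gamma-\gamma_0|^q\ge2,
$$

a contradiction. Thus, given the record and the actions from time $s$ onward, at least one value of the preceding block of $\ell$ actions is impossible.

*Step 3: each record is unlikely.* For any word $w$ and any states $y,y'$, we have $\pi(w|y)\le e^{B\operatorname{diam}\mathcal X/(1-\lambda)}\pi(w|y')$. Hence, conditionally on all other actions of the path, every value of a block of length $\ell$ has probability at least

$$
p_*=p^\ell e^{-B\operatorname{diam}\mathcal X/(1-\lambda)}.
$$

Fix a record. Let $\mathcal E_s$ be the event that $A_s\cdots A_{N-1}$ is the final segment of some path with this record. Step 2 gives $\mathbb P(\mathcal E_{s-\ell})\le(1-p_*)\mathbb P(\mathcal E_s)$. Applying this at $s=N-m,\,N-m-\ell,\dots$ shows that the record has probability at most $Ce^{-c_1N}$, for a constant $c_1>0$.

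*Step 4: summation.* There are at most $C\omega_N^M\le C'\omega_n^M$ possible final cubes. Summing over records gives, for $\tau\in(0,1)$,

$$
\mathbb E_x\,\tau^{|\mathcal T|}\le C\omega_n^M(1+Q\tau)^Ne^{-c_1N}.
$$

Choose $\tau$ with $1+Q\tau\le e^{c_1/2}$, and let $\vartheta=\min\{1,2\eta/\log(1/\tau)\}$. By Jensen's inequality,

$$
\mathbb E_xe^{-2\eta|\mathcal T|}\le(\mathbb E_x\tau^{|\mathcal T|})^\vartheta\le C\omega_n^Me^{-\vartheta c_1N/2}.
$$

Since $N=n-L$ and $|\mathcal T|\le\#\{t<n:X_t\notin E_t\}$, the lemma follows. ∎

It remains to treat initial states outside the attractor.

**Proposition 7.** *Under the hypothesis of Lemma 3, there are $C,c>0$ such that for every $\gamma\in\Gamma$ with $\gamma<1$ and every $\omega\ge\omega_\gamma$,*

$$
\sup_{x\in\mathcal X}|\tilde V^\pi(\omega;x)|\le C\omega_\gamma^M\Big(\frac{\omega_\gamma}{\omega}\Big)^{c/\log(1/\gamma)}.
$$

*Proof.* Let $n$ be the largest integer with $\omega_n\ge\omega_\gamma$. For $0\le k\le n$, apply Lemmas 4 and 6 at frequency $\omega_k$ with $n-k$ steps. This gives

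$$
\sup_{y\in K}|\tilde V^\pi(\omega_k;y)|\le C\omega_n^Me^{-c(n-k)}.
$$

The ratio argument at the start of Lemma 4 also applies to the unshaped returns on $\mathcal X$. It gives

$$
|\tilde V^\pi(\omega_k;y)-\tilde V^\pi(\omega_k;y')|\le\min\{2,\,e^{C\omega_k|y-y'|}-1\}\le C'\omega_k|y-y'|.
$$

After $k$ steps, the state is within $\lambda^k\operatorname{diam}\mathcal X$ of $K$. The Bellman equation therefore implies

$$
|\tilde V^\pi(\omega;x)|\le C\omega_n^Me^{-c(n-k)}+C\omega_n\gamma^{-(n-k)}\lambda^k.
$$

Choose $\sigma\in(0,1)$ so small that $(\gamma_0/2)^{-\sigma}\lambda^{1-\sigma}<1$, and take $n-k=\lfloor\sigma n\rfloor$. Both terms are then at most $C\omega_n^Me^{-c'n}$ for some $c'>0$. Finally, $\omega_n\le2\omega_\gamma/\gamma_0$ and $n\ge\log(\omega/\omega_\gamma)/\log(1/\gamma)-1$. ∎

## 5 From damping to smooth return densities

The damping per step in Section 4 does not weaken as $\gamma\to1$, while the number of steps spent at high frequency is proportional to $H$. This gives our main result.

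**Theorem 8.** *Assume (A1)–(A3), and suppose that the environment is not additive. There are $c>0$, $C\ge1$, an integer $q\ge0$ and $\gamma_*<1$, depending only on the environment, $p$ and $B$, such that the following holds for every $\gamma\in[\gamma_*,1)$ and every $x\in\mathcal X$.*

*(a) For all $\omega\ne0$,*

$$
|\tilde V^\pi(\omega;x)|\le\Big(\frac{CH^q}{|\omega|}\Big)^{cH}.
$$

*If the environment does not have finite memory at $1$, we can take $q=0$.*

*(b) The return $G^\pi(x)$ has a density $\psi_x$, and $\psi_x\in\mathcal C^k(\mathbb R)$ for every integer $0\le k<cH-1$.*

*(c) If $\psi_x\in\mathcal C^k(\mathbb R)$, then $k+1\le H\log(1/p)$.*

*Proof.* Apply Proposition 7 with $\gamma_0=1$, so that $\omega_\gamma=2H^q/\kappa$. For $\gamma\ge1/2$ we have $1/\log(1/\gamma)\ge H/2$. For large $H$, the polynomial prefactor $C\omega_\gamma^M$ is at most $2^{cH/2}$. Hence

$$
|\tilde V^\pi(\omega;x)|\le(2\omega_\gamma/\omega)^{cH/2}\qquad(\omega\ge\omega_\gamma).
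$$

This bound is trivial for $0<\omega<\omega_\gamma$, and negative frequencies follow by conjugation. Renaming the constants proves (a). Increase $\gamma_*$ so that $cH\ge3$. Part (b) then follows by Fourier inversion.

For (c), let $g^*$ be the largest return attainable from $x$. Following a maximizing action sequence for $n$ steps has probability at least $p^n$, and it guarantees $G^\pi(x)\ge g^*-2HR_{\max}\gamma^n$. A density in $\mathcal C^k(\mathbb R)$ that vanishes above $g^*$ gives this event probability $O(\gamma^{n(k+1)})$. Thus $p\le\gamma^{k+1}$. Since $\log(1/\gamma)\ge1/H$, the claim follows. ∎

Parts (b) and (c) show that the number of continuous derivatives is $\Theta(H)$. The same argument gives a result at every discount factor.

**Theorem 9.** *Assume (A1)–(A3), and fix any $\gamma\in(0,1)$. Either the environment has finite memory at $\gamma$, or there are $C,\beta>0$ such that $|\tilde V^\pi(\omega;x)|\le C|\omega|^{-\beta}$ for all $x\in\mathcal X$ and $\omega\ne0$.*

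*Proof.* If the environment does not have finite memory at $\gamma$, apply Proposition 7 with $\gamma_0=\gamma$ and $q=0$. Frequencies below $\omega_\gamma$ are covered by enlarging $C$. ∎

The hypotheses on the reward cannot simply be dropped. A constant reward is additive and gives a deterministic return. The reward $r_a=a\in\{-1,1\}$ has finite memory at every $\gamma$. Under the uniform policy, its CVF does not tend to zero when $1/\gamma$ is the golden ratio [Erdős, 1939]. The following examples show that non-additivity is easy to check.

*Example 1 (linear-quadratic control).* Let $f_a(x)=\mathsf Ax+b_a$ and $r_a(x)=-x^\top\mathsf Wx-c_a$. Here $\mathsf A$ is invertible with spectral radius below one, and $\mathsf W$ is positive semidefinite. Assumptions (A1) and (A2) hold on a large ball of a suitable norm. Suppose that the actions affect the state cost, in the sense that $z=\mathsf A^i(b_a-b_{a'})$ satisfies $\mathsf Wz\ne0$ for some $a,a'$ and some $i\ge0$.

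Take any $w$ of length $m$, and let $x=f_{aw}(x_o)$ and $y=f_{a'w}(x_o)$. For $v=ao^{i+1}$ and $v'=a'o^{i+1}$, the two sides in Definition 1 differ by $-2z^\top\mathsf W\mathsf A^{m+1}z$. The sequence $z^\top\mathsf W\mathsf A^kz$ is nonzero at $k=0$. It satisfies a linear recurrence that can be run backward, because $\mathsf A$ is invertible. It is therefore nonzero infinitely often, and the environment is not additive.

*Example 2 (one dimension).* Let $f_a(x)=\lambda x+a$ with $a=\pm1$ and $0<\lambda<1$. Let the reward be an analytic function $r$ of the state. This environment is additive if and only if $r$ is affine.

An affine reward is clearly additive. Conversely, apply Definition 1 to two words of length $i+2$ that differ only in their first action. Additivity makes $r(z)-r(z-2\lambda^i)$ constant on an infinite compact set, and hence on the whole interval where it is defined. So $r'$ has arbitrarily small periods and is constant.

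*Remark 1.* Contraction is needed only in a region that eventually traps the state. Suppose that the environment of Theorem 8 is part of a larger decision process with bounded rewards and arbitrary behaviour outside $\mathcal X$. Suppose also that the hitting time $\tau$ of $\mathcal X$ satisfies $\mathbb E_xe^{s\tau}<\infty$ for some $s>0$. Put $c'=\min\{c,s/2\}$. The strong Markov property and $\gamma^{-H}\le e^2$ give

$$
|\tilde V^\pi(\omega;x)|\le\mathbb E_x\Big(\frac{CH^q}{\gamma^\tau|\omega|}\Big)^{c'H}\le\mathbb E_x[e^{s\tau}]\Big(\frac{CH^q}{|\omega|}\Big)^{c'H}.
$$

## 6 Band-limited characteristic value iteration

Farahmand [2019] converts the errors of approximate CVI into an error in the 2-smooth Wasserstein distance. That distance does not control densities or the probabilities of arbitrary events. Theorem 8 lets us control both, with almost no loss in the exponent. Write $\beta=cH\ge3$ and $\omega_*=CH^q$ for the quantities in that theorem.

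The value of $\tilde T^\pi\tilde V$ at $\omega$ depends only on $\tilde V$ at $\gamma\omega$. The iteration can therefore be run on a band $[-b,b]$:

$$
\tilde V_0=1,\qquad\tilde V_{k+1}=\tilde T^\pi\tilde V_k+\tilde\varepsilon_{k+1}.
$$

The errors $\tilde\varepsilon_k$ are measurable and may come from sampling or function approximation. The iterates need not be characteristic functions. We estimate the density by

$$
\hat\psi_x(g)=\frac1{2\pi}\,\mathrm{Re}\int_{-b}^be^{-j\omega g}\,\tilde V_k(\omega;x)\,\mathrm d\omega ,
$$

where $\pi$ in the prefactor is the usual constant.

**Theorem 10.** *In the setting of Theorem 8, let $0<\delta\le1$ and $b=\omega_*\delta^{-1/\beta}$. Suppose that $|\tilde\varepsilon_i(\omega;x)|\le\delta|\omega|/2$ for all $i\le k$, $x\in\mathcal X$ and $|\omega|\le b$, and that $\gamma^kR_{\max}\le\delta/2$. Then*

$$
\sup_{x\in\mathcal X}\|\hat\psi_x-\psi_x\|_\infty\le H\omega_*^2\,\delta^{1-2/\beta}.
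$$

*On the interval $[-HR_{\max},HR_{\max}]$, which contains all returns, the $L^1$ error is at most $2HR_{\max}$ times this bound.*

*Proof.* Let $e_i$ be the supremum of $|\tilde V_i-\tilde V^\pi|/|\omega|$ over all states and all $0<|\omega|\le b$. We have $e_0\le HR_{\max}$ and $e_{i+1}\le\gamma e_i+\delta/2$. This is the error propagation of Farahmand [2019], restricted to the band. It gives $e_k\le H\delta$.

By Fourier inversion and Theorem 8(a),

$$
2\pi\|\hat\psi_x-\psi_x\|_\infty\le\int_{-b}^bH\delta|\omega|\,\mathrm d\omega+2\int_b^\infty\Big(\frac{\omega_*}{\omega}\Big)^\beta\mathrm d\omega=H\delta b^2+\frac{2\delta b}{\beta-1}.
$$

Since $b\ge1$ and $\beta\ge3$, the right side is at most $2H\delta b^2$. Substituting the value of $b$ gives the first claim. Integrating over the interval gives the second. ∎

The required bandwidth grows only as $\delta^{-1/(cH)}$. In particular, the single band $|\omega|\le e\,\omega_*$ is wide enough for every $\delta\ge e^{-cH}$.

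There is a statistical counterpart. Given $n$ independent returns from $x$, invert their empirical characteristic function on the band $b=\omega_*n^{1/(2\beta)}$, and call the result $\hat\psi_x$. The variance at each frequency is at most $1/n$. Plancherel's identity and Theorem 8(a) give

$$
\mathbb E\|\hat\psi_x-\psi_x\|_2^2\le\frac1{2\pi}\Big(\frac{2b}n+\frac{2b}{(2\beta-1)n}\Big)\le\omega_*\,n^{-1+1/(2\beta)}.
$$

For fixed $\gamma$, the return distribution can thus be learned in total variation at the rate $n^{-1/2+1/(4cH)}$. This holds although every truncated return is supported on a finite set.

## 7 Conclusion

In contracting, locally invertible, analytic environments with a Lipschitz policy of full support, reward noise is not needed for the CVF to decay. Unless the environment is additive, interference between action sequences gives the return a density at all sufficiently long horizons, with a number of derivatives proportional to the horizon. This justifies band-limited CVI for a class of noiseless control problems, and it strengthens the guarantee of that algorithm to uniform accuracy of the density.

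Several questions remain. The constants $c$, $C$, $q$ and $\gamma_*$ come from compactness arguments and are not explicit. Theorem 8 says nothing about additive environments, which include the Bernoulli convolutions. The proof uses the continuity of the policy, so it does not cover $\varepsilon$-greedy policies. It also does not cover dynamics that contract only on average, or the history-dependent policies that are optimal for general risk measures.
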